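# Optimal Number of Nominal Solves for Distributionally Robust Variational Inequalities with a Strongly Monotone Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Shapiro and Chen compute solutions of a Distributionally Robust Variational Inequality (DRVI) by solving a sequence of ordinary Stochastic Variational Inequalities (SVIs). We determine how many exact SVI solves any such method needs, in the worst case over the dimension. The operator consists of a continuous $\mu$-strongly monotone deterministic map, seen only through the solver, and the gradients of the players' own random costs, which are known, convex, smooth and $G$-Lipschitz. The ambiguity sets are convex, closed, law invariant and bounded in $L_2$ of a nonatomic reference measure, and not all trivial. For small $\varepsilon$, coming within distance $\varepsilon$ of the solution takes $\Theta(G\Gamma/(\mu\varepsilon))$ solves, where $\Gamma$ is the sum of the players' worst-case expectations of a standard normal variable. The order drops to $(G\Gamma/(\mu\varepsilon))^{2/3}$ if proximal terms are allowed, or if the map is a gradient and the solver reports objective values. The constants are absolute, the methods are deterministic, and the lower bounds cover randomized methods. Only solver calls are counted.

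**Keywords** Distributional robustness, variational inequalities, oracle complexity, law invariance, Gaussian width

**Mathematics Subject Classification (2020)** 90C33, 90C15, 90C60

## 1 Introduction

Consider $r$ players whose joint decision $x=(x_1,\dots,x_r)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_r}=\mathbb R^n$ lies in a nonempty closed convex set $X$ with normal cone $\mathcal N_X$. Player $i$ has a random cost $f_i(x_i,\xi)$ and an ambiguity set $\mathfrak A_i$ of densities with respect to a reference measure $\mathbb P$ on $(\Xi,\mathcal B)$. The players are coupled by a deterministic map $F$. With $\mathbb E$ denoting expectation under $\mathbb P$, the DRVI asks for $x$ and $\zeta=(\zeta_1,\dots,\zeta_r)$ such that

$$0\in F(x)+\big(\mathbb E[\zeta_i\nabla f_i(x_i,\xi)]\big)_{i=1}^r+\mathcal N_X(x),\tag{1}$$

$$\zeta_i\in\arg\max_{\omega\in\mathfrak A_i}\mathbb E[\omega f_i(x_i,\xi)],\qquad i=1,\dots,r.\tag{2}$$

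DRVIs were introduced by Sun, Shapiro and Chen [19], and (1)-(2) is the form of their monotone games [19, Example 6 and Section 5], with the shared constraint placed in $X$. For fixed $\zeta$, inclusion (1) is an ordinary SVI. Their Algorithm 1 alternates between (2) and an SVI solver for (1), and is given without a convergence analysis. This alternation can cycle (Example 1 below). We ask how few SVI solves suffice when the distributions passed to the solver are chosen as well as possible.

Suppose that $F$ is strongly monotone and that we want the decision to accuracy $\varepsilon$. For affine costs, several dimension-free bounds follow from known methods. Dual forward-backward splitting [20] needs $O(\varepsilon^{-2})$ solves. Acceleration gives $O(\varepsilon^{-1})$ if $F$ is a gradient [2] or if proximal terms may be added to (1) [4]. Classical cutting plane methods are logarithmic in $1/\varepsilon$, but their cost grows with the dimension. In different settings, reductions to a nominal solver were developed for robust optimization in [3], and a subgradient method for distributionally robust games was analysed in [1].

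The closest recent results use the geometry of the $\ell_1$-ball to beat classical first order rates. Karmarkar, O'Carroll and Sidford [8] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Loginov et al. [10] study gradient and operator oracles on the $\ell_1$-ball. For smooth convex minimization to objective error $\delta$ they need $\delta^{-1/3}$ queries, up to logarithms and a dimension-dependent factor. With $\delta=\varepsilon^2$, this is the exponent $2/3$ that also appears below. Our bounds concern a different oracle, have no logarithmic or dimension-dependent factor, and identify the dependence on each ambiguity set.

Let $M=G\Gamma/(\mu\varepsilon)$, with the notation of the abstract. Under Assumptions 1 and 2 below, and for large $M$, the optimal numbers of solves are as follows.

| | SVI solves | SVI solves with a proximal term |
|---|---|---|
| $F$ strongly monotone | $\Theta(M)$ | $\Theta(M^{2/3})$ |
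| $F$ also a gradient, values reported | $\Theta(M^{2/3})$ | $\Theta(M^{2/3})$ |

The contributions are the following.

- We prove lower bounds for all randomized methods and all law invariant ambiguity sets satisfying these assumptions. They show that, without proximal terms, robust equilibrium problems are strictly harder than robust optimization problems.
- We give matching deterministic methods. They improve the dimension-free bounds $\varepsilon^{-2}$ and $\varepsilon^{-1}$ quoted above to $\varepsilon^{-1}$ and $\varepsilon^{-2/3}$, and they allow nonlinear smooth costs.
- We show that, to leading order, the ambiguity sets enter only through the number $\Gamma$, which is additive over the players.

Section 2 defines the model. Section 3 proves the upper bounds and section 4 the lower bounds. Two auxiliary lemmas are proved in the Appendix.

## 2 Formulation of the oracle model

Write $L_2=L_2(\Xi,\mathcal B,\mathbb P)$. The following assumption is in force throughout.

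**Assumption 1** (a) *Each $\mathfrak A_i$ is a nonempty, bounded, closed and convex set of probability densities in $L_2$.* (b) *$F:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone with modulus $\mu>0$.* (c) *Each $f_i(\cdot,\xi)$ is convex on $\mathbb R^{n_i}$ with $\beta$-Lipschitz gradient, $f_i(x_i,\cdot)\in L_2$, and $\|\nabla f_i(x_i,\xi)\|\le G$ for all $x\in X$ and $\xi\in\Xi$.*

Let $\mathcal Z=L_2^r$, $\mathfrak A=\mathfrak A_1\times\dots\times\mathfrak A_r$ and $\chi=\sup_{\zeta\in\mathfrak A}\|\zeta-\mathbf 1\|$. Define $f(x)=(f_i(x_i,\cdot))_{i=1}^r\in\mathcal Z$ and

$$A_x\zeta=\big(\mathbb E[\zeta_i\nabla f_i(x_i,\xi)]\big)_{i=1}^r,\qquad h(x)=\max_{\zeta\in\mathfrak A}\langle\zeta,f(x)\rangle .$$

A maximizer is called a *worst case* at $x$. Since $\mathfrak A$ is weakly compact, Danskin's theorem shows that $\partial h(x)$ consists of the vectors $A_x\zeta$ with $\zeta$ a worst case at $x$. Thus (1)-(2) amounts to $0\in F(x)+\partial h(x)+\mathcal N_X(x)$. This operator is maximal and strongly monotone, so there is a solution $(x^*,\zeta^*)$, and $x^*$ is unique.

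**Definition 1** A *plain call* takes $\zeta\in\mathfrak A$ and returns the solution $x(\zeta)$ of (1). A *proximal call* also takes $\eta\ge0$ and $z\in\mathbb R^n$, and returns the solution of

$$0\in F(x)+A_x\zeta+\eta(x-z)+\mathcal N_X(x).\tag{3}$$

In the *optimization setting*, $F=\nabla\Psi$ and a call also returns $\Psi(x)$.

A method knows $X$, $f$, $\mathfrak A$, $\mu$, $G$ and $\beta$, and may compute freely with them. It learns about $F$ only through calls. For fixed $\mathfrak A,\mu,G,\beta$, let $k_{\rm VI}(\varepsilon)$ be the least $k$ such that some randomized method, using at most $k$ plain calls, returns a point within distance $\varepsilon$ of $x^*$ with probability at least $2/3$ on every instance of every dimension. Define $k_{\rm opt}(\varepsilon)$ likewise in the optimization setting, and $k^{\rm prox}_{\rm VI}(\varepsilon)$, $k^{\rm prox}_{\rm opt}(\varepsilon)$ with proximal calls.

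Let $H_Y^{-1}$ denote the quantile function of a random variable $Y$, and let $Z$ be standard normal.

**Definition 2** The *Gaussian index* of $\mathfrak A$ is $\Gamma=\sum_{i=1}^r\Gamma_i$, where

$$\Gamma_i=\sup_{\omega\in\mathfrak A_i}\int_0^1H_\omega^{-1}(t)H_Z^{-1}(t)\,dt .$$

We have $\Gamma_i>0$ unless $\mathfrak A_i=\{1\}$; see (A1). We assume $\Gamma>0$, since otherwise one call solves the problem. The next assumption is needed only for the lower bounds.

**Assumption 2** *$\mathbb P$ is nonatomic, and each $\mathfrak A_i$ is law invariant: with any density, it contains all densities having the same distribution.*

Under Assumption 2, the functional $\mathcal R_i(Y)=\max_{\omega\in\mathfrak A_i}\mathbb E[\omega Y]$ equals $\sup_{\omega\in\mathfrak A_i}\int_0^1H_\omega^{-1}H_Y^{-1}dt$; see [17] and [19, Section 4.1]. Hence it depends only on the distribution of $Y$, and $\Gamma_i=\mathcal R_i(Z)$.

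*Example 1* Let $r=n=1$, $X=\mathbb R$, $F(x)=x$ and $f(x,\xi)=\xi x$, with $\xi$ uniform on $[-1,1]$. For every law invariant $\mathfrak A\ne\{1\}$ we have $h(x)=a|x|$ with $a>0$, so $x^*=0$. Alternating (2) and (1) sends $x\neq0$ to $-a\,{\rm sign}(x)$, and therefore cycles.

*Example 2* For the Average Value-at-Risk set, consisting of the densities bounded by $1/\alpha$ with $\alpha\le1/2$, we have $\Gamma_i\asymp\sqrt{\log(1/\alpha)}$.

For the $\chi^2$-ball $\mathbb E(\omega-1)^2\le c$, the type of set used in the experiments of [19], we have $\Gamma_i\asymp\sqrt{\log(1+c)}$. The upper estimate follows from $\mathbb E[\omega Z]\le(2\mathbb E[\omega\log\omega])^{1/2}\le(2\log\mathbb E\omega^2)^{1/2}$. For the lower estimate, take $\omega=1+\sqrt c\,{\rm sign}(Z)$ if $c\le1$. If $c>1$, take the normalized indicator of an upper tail of $Z$ of probability $1/(1+c)$.

## 3 Upper bounds on the number of solves

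In this section we divide $F$ and $f$ by $\mu$, and so assume $\mu=1$.

### 3.1 Gaussian width and a search rule

The Gaussian width of a compact set $K\subset\mathbb R^d$ is $w(K)=\mathbb E_g\max_{y\in K}\langle g,y\rangle$, where $g$ is a standard Gaussian vector. A unit ball has width of order $\sqrt d$. The perturbations of (1) that ambiguity can produce form a much thinner set.

**Lemma 1** *There is an absolute constant $C_0$ such that, with $W=C_0G\Gamma$, every $x\in X$ satisfies $w(A_x\mathfrak A)\le W$ and ${\rm diam}(A_x\mathfrak A)\le3W$.*

The proof is in the Appendix. The next lemma turns small width into a fast search. It is a center of gravity method for the density that defines the Wills functional. Cuts through centroids of enlarged sets were used earlier in contextual search; see [7] and its references. We write $\mathbb B$ for the closed unit ball.

**Lemma 2** *Let $K_0$ be a finite dimensional compact convex subset of a Hilbert space, let $K\subseteq K_0+R\mathbb B$ be nonempty, closed and convex, and let $\gamma>0$. There is a deterministic rule that successively proposes points $y_t\in K$, each answered by an arbitrary $u_t\in\mathbb B$, and stops after*

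$$1\le k\le1+10\,w(K_0)/\gamma+20R^2/\gamma^2$$

*proposals, at which time*

$$\min_{t\le k}\langle u_t,y-y_t\rangle<\gamma\quad\text{for all }y\in K.\tag{4}$$

*Moreover, $K$ and the pairs $(y_t,u_t)$ determine a probability vector $\lambda$ such that*

$$\sum_t\lambda_t\langle u_t,y-y_t\rangle\le\gamma\quad\text{for all }y\in K.\tag{5}$$

*Proof* Put $\sigma=\gamma/4$. On a finite dimensional subspace $E\supseteq K_0$, let $\nu$ be the measure with the log-concave density

$$(2\pi\sigma^2)^{-\dim E/2}\exp\big(-{\rm dist}(y,K_0)^2/(2\sigma^2)\big).$$

We use three known facts.

(i) The total mass of $\nu$ is at most $\exp(w(K_0)/\sigma)$. This is McMullen's bound on the Wills functional [12]; see also [13, 21].

(ii) For an integrable log-concave density, each side of a hyperplane through the centroid carries a fraction of the mass between $1/e$ and $1-1/e$ [11, Lemma 5.12].

(iii) A centered Gaussian vector $(Y_j)$ satisfies $\Pr(|Y_j|\le s\text{ for all }j)\ge\prod_j\Pr(|Y_j|\le s)$ [18].

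Enlarging $E$ replaces $\nu$ by its product with a centered Gaussian probability measure. So the mass and centroid of a polyhedron do not depend on $E$, provided $E$ contains its normals.

The rule maintains a polyhedron $S$, initially the whole space. Let $c$ be its centroid and $c'$ the projection of $c$ onto $K$. If $\|c'-c\|\ge2\sigma$, set $u=(c'-c)/\|c'-c\|$. Otherwise propose $c'$ and let $u$ be the answer. If $u=0$, stop, since (4) holds. If not, replace $S$ by $S\cap\{y:\langle u,y-c\rangle\ge0\}$. Stop after

$$j=\lfloor10\,w(K_0)/\gamma+20R^2/\gamma^2\rfloor+1$$

cuts. By (i) and (ii), $\nu(S)\le(1-1/e)^j\exp(w(K_0)/\sigma)$.

Suppose that some $y\in K$ satisfies $\langle u_t,y-y_t\rangle\ge\gamma$ for all proposals. This holds vacuously if none was made. Then $\langle u,y-c\rangle\ge2\sigma$ for cuts of both kinds. Hence $S\supseteq y+S_0$, where $S_0$ is the symmetric set of all $z$ with $|\langle u,z\rangle|\le2\sigma$ for every cut.

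Enlarge $E$ to contain $y$, and choose $y_0\in K_0$ with $\|y-y_0\|\le R$. The measure $\nu$ dominates the Gaussian measure $N(y_0,\sigma^2I)$. By the symmetry of $S_0$ and by (iii),

$$\nu(S)\ge e^{-R^2/(2\sigma^2)}\int_{S_0}\cosh\frac{\langle z,y-y_0\rangle}{\sigma^2}\,dN(0,\sigma^2I)(z)\ge e^{-R^2/(2\sigma^2)}\,0.95^{\,j}.$$

Since $\log(0.95/(1-1/e))>0.4$, the two estimates give $0.4j\le4w(K_0)/\gamma+8R^2/\gamma^2$. This contradicts the choice of $j$, and proves $k\ge1$ and (4). The minimax theorem gives (5), because $K$ is weakly compact. □

### 3.2 Plain calls

**Lemma 3** *Let $\zeta,\zeta'\in\mathfrak A$, and let $\hat\zeta$ be a worst case at $\hat x\in X$. Then:*

(a) *$\|x(\zeta)-x(\zeta')\|\le\|A_{x(\zeta')}(\zeta-\zeta')\|\le3W$;*

(b) *$\|x(\zeta)-x^*\|^2\le\langle\zeta^*-\zeta,f(x(\zeta))\rangle$;*

(c) *both $h(\hat x)-\langle\zeta^*,f(\hat x)\rangle$ and $h(x^*)-\langle\hat\zeta,f(x^*)\rangle$ lie in $[0,3W\|\hat x-x^*\|]$.*

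*Proof* The operator $x\mapsto F(x)+A_x\zeta+\mathcal N_X(x)$ is 1-strongly monotone. It contains $0$ at $x(\zeta)$ and $A_{x(\zeta')}(\zeta-\zeta')$ at $x(\zeta')$. With Lemma 1 this gives (a).

For $x=x(\zeta)$, strong monotonicity of $F+\mathcal N_X$ and convexity of the costs give

$$\|x-x^*\|^2\le\langle A_{x^*}\zeta^*-A_x\zeta,x-x^*\rangle\le\langle\zeta^*-\zeta,f(x)-f(x^*)\rangle .$$

Since $\langle\zeta^*-\zeta,f(x^*)\rangle\ge0$, (b) follows.

The two numbers in (c) are nonnegative and sum to $\langle\hat\zeta-\zeta^*,f(\hat x)-f(x^*)\rangle$. The function $\langle\hat\zeta-\zeta^*,f(\cdot)\rangle$ is $3W$-Lipschitz on $X$ by Lemma 1. □

**Proposition 1** *Given $\hat x\in X$ with $\|\hat x-x^*\|\le\delta$, one can find a point of $X$ within $\delta/2$ of $x^*$ using at most $1+270W/\delta+1620\beta^2\chi^2$ plain calls.*

*Proof* Put $s(\zeta)=(\langle\zeta,f(\hat x)\rangle-h(\hat x))/\delta$ and define the affine map

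$$T\zeta=\big(s(\zeta),\,A_{\hat x}\zeta,\,\beta\delta(\zeta-\mathbf 1)\big)\in\mathbb R\times\mathbb R^n\times\mathcal Z .$$

Let $K=\{T\zeta:\zeta\in\mathfrak A,\ s(\zeta)\ge-3W\}$. This set is convex and weakly compact, and it contains $y^*=T\zeta^*$ by Lemma 3(c). Apply Lemma 2 with

$$K_0=[-3W,0]\times A_{\hat x}\mathfrak A\times\{0\},\qquad R=\beta\delta\chi,\qquad\gamma=\delta/9.$$

Since $w(K_0)\le3W/\sqrt{2\pi}+W\le3W$, the number of proposals is as claimed.

For a proposal $y_t=T\zeta^t$, call the solver to obtain $x^t=x(\zeta^t)$, and put $\Delta=x^t-\hat x$. Write

$$f_i(x_i^t,\cdot)=f_i(\hat x_i,\cdot)+\langle\nabla f_i(\hat x_i,\cdot),\Delta_i\rangle+\beta\kappa_i,\qquad|\kappa_i|\le\|\Delta_i\|^2/2,$$

with $\kappa=0$ if $\beta=0$. The known vector $v_t=(\delta,\Delta,\kappa/\delta)$ satisfies

$$\|v_t\|\le b_t:=\delta+\frac{\|\Delta\|^2}{2\delta}\le2\delta+\frac{\|x^t-x^*\|^2}{\delta}.$$

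Answer with $u_t=v_t/b_t$. By Lemma 3(b),

$$\langle v_t,y^*-y_t\rangle=\langle\zeta^*-\zeta^t,f(x^t)\rangle\ge\|x^t-x^*\|^2 .$$

Let $(p_t)$ be the probability vector proportional to $(\lambda_t/b_t)$, and put $V=\sum_tp_t\|x^t-x^*\|^2$. Then (5) at $y^*$ gives

$$V\le\gamma\sum_tp_tb_t\le(2\delta^2+V)/9 .$$

Hence $V\le\delta^2/4$, and $\sum_tp_tx^t$ is the required point. □

The weights in this proof act as an accuracy certificate in the sense of [14].

### 3.3 Proximal calls

A proximal call gives a cut of the kind used in projective splitting [6], and this cut has a larger margin.

**Proposition 2** *Given $\hat x\in X$ with $\|\hat x-x^*\|\le\delta$, one can find a point of $X$ within $\delta/2$ of $x^*$ using at most $341\eta$ proximal calls, where $\eta=\max\{1,\beta^2,(W/\delta)^{2/3}\}$.*

*Proof* Apply Lemma 2 in $\mathbb R^n$ with

$$K_0=A_{\hat x}\mathfrak A,\qquad R=2\eta\delta,\qquad K=K_0+R\mathbb B,\qquad\gamma=\sqrt\eta\,\delta/2.$$

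There are at most $1+20\eta+320\eta$ proposals. Put $q^*=A_{x^*}\zeta^*$ and $y^*=q^*+\eta(x^*-\hat x)$. Since $\|q^*-A_{\hat x}\zeta^*\|\le\beta\delta\le\eta\delta$, we have $y^*\in K$.

For a proposal $y_t$, let $z$ minimize $h(z)-\langle y_t,z\rangle+\frac\eta2\|z-\hat x\|^2$ over $\mathbb R^n$. Then $y_t=q+\eta(z-\hat x)$, where $q=A_z\zeta$ for some worst case $\zeta$ at $z$. Let $x^t$ solve (3) for $(\zeta,\eta,z)$, and put $g=x^t-z$.

We have $\|A_{x^t}\zeta-q\|\le\beta\|g\|$. Monotonicity of $\partial h$ gives $\langle q^*-q,z-x^*\rangle\le0$. Therefore

$$\begin{aligned}\|x^t-x^*\|^2&\le\langle q^*-A_{x^t}\zeta-\eta g,\,x^t-x^*\rangle\\&\le\langle g,y^*-y_t\rangle-\eta\|g\|^2+\beta\|g\|\,\|x^t-x^*\|.\end{aligned}$$

If $g=0$, then $x^t=x^*$ and we are done. Otherwise answer with $u_t=g/\|g\|$. The arithmetic-geometric mean inequality yields

$$\langle u_t,y^*-y_t\rangle\ge(2\sqrt\eta-\beta)\|x^t-x^*\|\ge\sqrt\eta\,\|x^t-x^*\|.$$

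By (5), the point $\sum_t\lambda_tx^t$ is within $\gamma/\sqrt\eta=\delta/2$ of $x^*$. □

### 3.4 Optimization setting

Let $F=\nabla\Psi$ and $d(\zeta)=\min_{x\in X}\{\Psi(x)+\langle\zeta,f(x)\rangle\}$. A plain call reveals $d(\zeta)$. Put $d^*=d(\zeta^*)=\Psi(x^*)+h(x^*)$. Strong convexity gives

$$\|x(\zeta)-x^*\|^2\le2\big(d^*-d(\zeta)\big).\tag{6}$$

For $x=x(\zeta)$, put $\ell(\zeta')=\Psi(x)+\langle\zeta',f(x)\rangle$. For $x'\in X$ and $\zeta'\in\mathfrak A$, strong convexity and (1) give

$$\Psi(x')+\langle\zeta',f(x')\rangle\ge\ell(\zeta')+\langle A_x(\zeta'-\zeta),x'-x\rangle+\tfrac12\|x'-x\|^2.$$

Consequently

$$\ell(\zeta')-\tfrac12\|A_x(\zeta'-\zeta)\|^2\le d(\zeta')\le\ell(\zeta').\tag{7}$$

We combine Lemma 2 with the coupling used in accelerated gradient methods [15].

**Proposition 3** *Let $0<\delta\le4W$ and $\tau=(\delta/(4W))^{2/3}$. Given $\bar\zeta\in\mathfrak A$, already submitted to the solver, with $d^*-d(\bar\zeta)\le\delta^2$, one can reduce this gap to at most $\delta^2/4$ using at most $34/\tau+5120\beta^2\chi^2$ plain calls.*

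*Proof* Fix $\hat x=x(\bar\zeta)$, and put

$$D=4\delta/\sqrt\tau,\qquad\gamma=\delta/\sqrt{8\tau},\qquad T\zeta=\big(A_{\hat x}\zeta,\,\beta D(\zeta-\mathbf 1)\big).$$

Apply Lemma 2 with $K=T\mathfrak A$, $K_0=A_{\hat x}\mathfrak A\times\{0\}$ and $R=\beta D\chi$. There are at most $1+8/\tau+2560\beta^2\chi^2$ proposals.

For a proposal $y_t=T\omega$ with $\omega\in\mathfrak A$, make the following trial. Call the solver at $\zeta=(1-\tau)\bar\zeta+\tau\omega$, obtaining $x$ and $\ell$. Then call it at

$$\zeta^+\in\arg\max_{\zeta'\in\mathfrak A}\big\{\ell(\zeta')-\|T\zeta'-T\zeta\|^2\big\},$$

and put $g=T\zeta^+-T\zeta$. If $d(\zeta^+)\ge d(\bar\zeta)+\tau\delta^2/8$, replace $\bar\zeta$ by $\zeta^+$ and repeat the trial with the same proposal. This happens at most $8/\tau$ times in total. Otherwise answer with $u_t=g/\|g\|$, or with $0$ if $g=0$. Each trial takes two calls, which gives the stated count.

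In every trial, Lemma 3(a) and (6) give $\|x-\hat x\|\le3\tau W+2\sqrt2\,\delta\le D$. Hence

$$\|A_x(\zeta^+-\zeta)\|\le\|A_{\hat x}(\zeta^+-\zeta)\|+\beta D\|\zeta^+-\zeta\|\le\sqrt2\,\|g\|.$$

By the optimality of $\zeta^+$ and (7), every $\zeta'\in\mathfrak A$ satisfies

$$\ell(\zeta')\le\ell(\zeta^+)+2\langle g,T\zeta'-T\zeta^+\rangle\le d(\zeta^+)+2\langle g,T\zeta'-T\zeta\rangle-\|g\|^2 .$$

Take $\zeta'=(1-\tau)\bar\zeta+\tau\zeta^*$. Since $\ell$ is affine and $\ell\ge d$, we obtain

$$2\tau\langle g,T\zeta^*-y_t\rangle\ge\|g\|^2+\tau\big(d^*-d(\bar\zeta)\big)-\big(d(\zeta^+)-d(\bar\zeta)\big).$$

Suppose that the final gap exceeds $\delta^2/4$. Then so do all earlier gaps. At each answer, the right-hand side therefore exceeds $\|g\|^2+\tau\delta^2/8\ge2\tau\gamma\|g\|$. Thus $g\ne0$ and $\langle u_t,T\zeta^*-y_t\rangle\ge\gamma$ for every $t$, contradicting (4). □

We now return to general $\mu$.

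**Theorem 1** *Suppose that Assumption 1 holds and $M=G\Gamma/(\mu\varepsilon)\ge2$. With an absolute constant $C$, deterministic methods achieve*

$$\begin{aligned}k_{\rm VI}(\varepsilon)&\le C\big(M+(\beta\chi/\mu)^2\log M\big),\\ k_{\rm opt}(\varepsilon)&\le C\big(M^{2/3}+(\beta\chi/\mu)^2\log M\big),\\ k^{\rm prox}_{\rm opt}(\varepsilon)\le k^{\rm prox}_{\rm VI}(\varepsilon)&\le C\big(M^{2/3}+(\beta/\mu)^2\log M\big).\end{aligned}$$

*Proof* Normalize $\mu=1$. By Lemma 3(a), one plain call gives $x^0$ with $\|x^0-x^*\|\le3W$. In the optimization setting, make a second call at a worst case $\bar\zeta$ at $x^0$. Lemma 3(c) and (7), applied with $\zeta=\zeta^*$, give $d^*-d(\bar\zeta)\le9W^2+\frac92W^2\le(4W)^2$.

Start with $\delta=4W$ and apply Proposition 1, 2 or 3 repeatedly, halving $\delta$ until $\delta\le\varepsilon/2$. In the last case, (6) converts the gap into a distance. There are $O(\log M)$ phases, and the terms involving $W/\delta$ form geometric series. □

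## 4 Lower bounds on the number of solves

In this section Assumption 2 holds, and we rescale so that $\mu=1/2$. The hard instances have linear costs and affine $F$, so they are admissible for every $\beta\ge0$. Their solutions reveal the determinant of a random orthogonal matrix, which a few calls cannot detect.

### 4.1 Construction of the hard instances

**Lemma 4** *There is an absolute constant $c_0>0$ with the following property. For all $m\ge m_0(\mathfrak A)$ and $m'\ge1$, there are linear costs satisfying Assumption 1(c) and a subspace $X$, isometric to $\mathbb R^m\times\mathbb R^{m'}$, such that for $x=(u,v)\in X$ the costs do not depend on $v$ and*

$$h(u)\ge\rho\|u\|,\qquad\rho=c_0G\Gamma/\sqrt m.\tag{8}$$

*Proof* A player with $\Gamma_i=0$ gets zero cost and one coordinate, fixed at zero. For the other players let $n_i=\lceil2m\Gamma_i/\Gamma\rceil$. Since $\mathbb P$ is nonatomic, there is a standard Gaussian vector $g^i(\xi)\in\mathbb R^{n_i}$. Put

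$$f_i(x_i,\xi)=G\langle g^i,x_i\rangle/\|g^i\|.$$

Law invariance gives $h(x)=G\sum_i\rho_i\|x_i\|$, where $\rho_i=\mathcal R_i(g^i_1/\|g^i\|)$.

The variable $\sqrt{n_i}\,g^i_1/\|g^i\|-g^i_1$ has mean zero and second moment $\mathbb E(\sqrt{n_i}-\|g^i\|)^2/n_i\le2/n_i$. Hence $|\sqrt{n_i}\rho_i-\Gamma_i|\le\chi\sqrt{2/n_i}$. For large $m$ we thus have $\rho_i\ge\Gamma_i/(2\sqrt{n_i})$ and $n_i\le3m\Gamma_i/\Gamma$, and so

$$h(x)\ge G\sum_i\frac{\Gamma_i}{2n_i}\|x_i\|_1\ge\frac{G\Gamma}{6m}\|x\|_1 .$$

By Kashin's theorem [9], $\mathbb R^{2m}$ has an $m$-dimensional subspace on which $\|x\|_1\ge c\sqrt m\|x\|$, with $c>0$ absolute. These players have at least $2m$ coordinates, so we may let $u$ range over such a subspace. Finally give one player $m'$ additional free coordinates $v$ that do not enter the costs. □

We define $F$ as a map of $X$ into itself, and extend it by the identity on $X^\perp$. A call then returns the solution $x\in X$ of

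$$F(x)+\eta x=s,\tag{9}$$

where $s\in X$ is known to the method and $\eta=0$ for a plain call. We even allow the method to choose $s$ freely. The solution $x^*=(u^*,v^*)$ of the DRVI satisfies

$$F(x^*)+(q^*,0)=0,\qquad q^*\in\partial h(u^*).\tag{10}$$

Let $p\ge3$ be odd, and let $Q$ be Haar distributed on the orthogonal group $O(p)$. Let $e_p$ be the last coordinate vector and $J=I-2e_pe_p^\top$.

**Lemma 5** (a) *The output of a randomized algorithm that adaptively computes fewer than $p$ products of $Q$ or $Q^\top$ with vectors is independent of $\det Q$.*

(b) *With probability at least $0.9$ there is a unit vector $\theta$ with $|\theta_p|\ge1/(10\sqrt p)$ such that $Q\theta=\theta$ if $\det Q=1$, and $Q\theta=J\theta$ if $\det Q=-1$.*

The proof is in the Appendix. Part (a) rests on rotational invariance conditional on past queries, an idea used for Wishart matrices in [5]. In both constructions below we put $b=\rho/(10\sqrt p)$.

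### 4.2 Plain calls

**Proposition 4** *Let $p>m_0$. There is a random instance with affine $F$ on which every method using fewer than $p$ plain calls has error at least $c_0G\Gamma/(40p)$ with probability at least $0.4$.*

*Proof* Use Lemma 4 with $m=p-1$ and $m'=1$, so that $X=\mathbb R^p$. Put

$$S=\tfrac12(I-Q),\qquad\vartheta=\frac1{1600p},\qquad B=S+\vartheta I,\qquad F(x)=B^{-1}x-be_p .$$

Orthogonality gives $\langle Sa,a\rangle=\|Sa\|^2$ for all $a$. Hence $B$ is invertible and

$$\|Ba\|^2=(1+2\vartheta)\langle Sa,a\rangle+\vartheta^2\|a\|^2\le2\langle Ba,a\rangle.$$

So $F$ is $\frac12$-strongly monotone. By (9), a plain call returns $B(s+be_p)$, which takes one product with $Q$.

Let $x^\circ=0$ if $\det Q=1$, and $x^\circ=be_p$ otherwise. We claim that $\|x^*-x^\circ\|\le b/4$ on the event of Lemma 5(b).

Write $a^\circ=b\theta/\theta_p=(-q^\circ,b)$. In both cases $Sa^\circ=x^\circ$. Also $\|a^\circ\|\le\rho$, so $q^\circ\in\partial h(0)$ by (8). By (10), $x^*=Ba$ with $a=(-q^*,b)$. Therefore

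$$x^*-x^\circ=S(a-a^\circ)+\vartheta a .$$

Take the inner product with $a-a^\circ=(q^\circ-q^*,0)$. The $u$-component of $x^\circ$ is zero and $\partial h$ is monotone, so

$$\|S(a-a^\circ)\|^2+\vartheta\langle a-a^\circ,a\rangle=-\langle q^*-q^\circ,u^*\rangle\le0 .$$

It follows that $\|a\|\le\rho$ and $\|S(a-a^\circ)\|^2\le\vartheta(\rho\|a\|-\|a\|^2)\le\vartheta\rho^2/4$. Thus

$$\|x^*-x^\circ\|\le(\sqrt\vartheta/2+\vartheta)\rho\le\sqrt\vartheta\,\rho=b/4 ,$$

as claimed.

Any output is at distance at least $b/2$ from one of $0$ and $be_p$. By Lemma 5(a), it is at distance at least $b/2$ from $x^\circ$ with probability at least $1/2$. Hence, with probability at least $0.4$, the error is at least $b/4\ge c_0G\Gamma/(40p)$. □

### 4.3 Proximal calls in the optimization setting

**Proposition 5** *Let $p\ge m_0$. There is a random instance with quadratic $\Psi$ on which every method using fewer than $p/2$ proximal calls has error at least $c_0G\Gamma/(400p^{3/2})$ with probability at least $0.4$. This remains true if a call may instead evaluate $\Psi$ and $\nabla\Psi$ at any point.*

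*Proof* Use Lemma 4 with $m=m'=p$. Put $\Lambda=(100p)^2$ and

$$L(u,v)=\tfrac12(u+v)+\tfrac12Q(u-v),\qquad\Psi(x)=\tfrac12\|x-(0,be_p)\|^2+\tfrac\Lambda2\|Lx\|^2 .$$

We have $L^\top y=\frac12(y+Q^\top y,\,y-Q^\top y)$ and $LL^\top=I$. So $\Pi=L^\top L$ is an orthogonal projection, and applying it takes two products. With $s'=s+(0,be_p)$, the solution of (9) is

$$x=\frac{s'-\Pi s'}{1+\eta}+\frac{\Pi s'}{1+\eta+\Lambda}.$$

Since $\|Lx\|=\|\Pi x\|$, the vector $\Pi s'$ also determines $\Psi(x)$. An evaluation of $\Psi$ and $\nabla\Psi$ likewise needs one application of $\Pi$. By Lemma 5(a), the output is independent of $\det Q$.

Condition (10) reads

$$x^*-(0,be_p)+\Lambda L^\top Lx^*+(q^*,0)=0.\tag{11}$$

Work on the event of Lemma 5(b), and put $\delta=\rho/(100p)$.

If $\det Q=1$, then $L(0,\theta)=0$. The inner product of (11) with $(0,\theta)$ gives $\langle v^*,\theta\rangle=b\theta_p$. Hence $\|x^*\|\ge\delta$.

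If $\det Q=-1$, then $L^\top Q\theta=(\theta-\theta_pe_p,-\theta_pe_p)$. Hence $|\theta_p|\,|v_p^*|\le\|u^*\|+\|Lx^*\|$, and so $bv_p^*\le\rho\|u^*\|+\rho\|Lx^*\|$. Moreover, $\langle q^*,u^*\rangle\ge h(u^*)\ge\rho\|u^*\|$. The inner product of (11) with $x^*$ now gives

$$\|x^*\|^2\le\rho\|Lx^*\|-\Lambda\|Lx^*\|^2\le\frac{\rho^2}{4\Lambda}=\frac{\delta^2}4 .$$

Whether the output has norm greater than $3\delta/4$ is independent of $\det Q$. So the error is at least $\delta/4=c_0G\Gamma/(400p^{3/2})$ with probability at least $0.5-0.1$. □

We can now state the main result, for general $\mu$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and $\Gamma>0$. There is $M_0$, depending only on $\mathfrak A$ and $\beta/\mu$, such that for $M=G\Gamma/(\mu\varepsilon)\ge M_0$,*

$$cM\le k_{\rm VI}(\varepsilon)\le CM,$$

*and each of $k_{\rm opt}(\varepsilon)$, $k^{\rm prox}_{\rm VI}(\varepsilon)$ and $k^{\rm prox}_{\rm opt}(\varepsilon)$ lies between $cM^{2/3}$ and $CM^{2/3}$. The constants $c,C>0$ are absolute.*

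*Proof* For large $M$, the logarithmic terms in Theorem 1 are dominated by the leading terms.

For the lower bounds, take the largest odd $p$ for which the error in Proposition 4, respectively Proposition 5, exceeds $\varepsilon$. Then $p\asymp M$, respectively $p\asymp M^{2/3}$, and $p>m_0$ for large $M$. Averaging over $Q$ shows that a method with fewer than $p$, respectively $p/2$, calls fails on some fixed instance with probability at least $0.4>1/3$. Finally, $k^{\rm prox}_{\rm opt}$ is at most $k_{\rm opt}$ and at most $k^{\rm prox}_{\rm VI}$. □

*Remark 1* The bounds also describe the sample average approximation of [19, Section 4]. Under Assumption 2, the empirical ambiguity set is obtained by averaging the members of $\mathfrak A_i$ over $N$ disjoint events of probability $1/N$. Averaging decreases a density in convex order, so it increases neither $\Gamma$ nor $\chi$. Theorem 1 therefore holds uniformly in the sample size $N$.

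Conversely, for the costs of Lemma 4 the empirical version of $h$ converges to $h$ w.p.1 [16], and by convexity the convergence is uniform on the unit sphere. So (8) holds with $\rho/2$ for all large $N$, and Propositions 4 and 5 remain valid with half the stated errors.

## 5 Concluding remarks

For the class studied here, a method that only reweights scenarios and calls an SVI solver can achieve error $O(1/k)$ after $k$ solves, uniformly in the dimension. Under law invariance, no such method does better for any nontrivial ambiguity set. For example, $r$ players with $\chi^2$-balls of radius $c$ need $\Theta(rG\sqrt{\log(1+c)}/(\mu\varepsilon))$ solves as $\varepsilon\to0$. A proximal term, or a potential whose values are reported, improves the optimal error to order $k^{-3/2}$. Having both gives no further improvement.

The methods use exact solves and centroids of log-concave measures, and we make no claim about their arithmetic cost. The dimension of the hard instances and the Lipschitz constant of their $F$ grow polynomially with $M$, so faster rates are not excluded when either is fixed. Nonsmooth costs and merely monotone couplings are not covered.

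## References

1. Alizadeh, Z., Farsi, A., Jalilzadeh, A.: Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024 (2025)
2. Beck, A., Teboulle, M.: A fast dual proximal gradient algorithm for convex minimization and applications. Oper. Res. Lett. 42, 1–6 (2014)
3. Ben-Tal, A., Hazan, E., Koren, T., Mannor, S.: Oracle-based robust optimization via online learning. Oper. Res. 63, 628–638 (2015)
4. Boţ, R. I., Csetnek, E. R., Heinrich, A., Hendrich, C.: On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems. Math. Program. 150, 251–279 (2015)
5. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)
6. Eckstein, J., Svaiter, B. F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111, 173–199 (2008)
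7. Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J.: Contextual recommendations and low-regret cutting-plane algorithms. In: Advances in Neural Information Processing Systems 34 (2021)
8. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
9. Kashin, B. S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. 11, 317–333 (1977)
10. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
11. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 307–358 (2007)
12. McMullen, P.: Inequalities between intrinsic volumes. Monatsh. Math. 111, 47–53 (1991)
13. Mourtada, J.: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
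14. Nemirovski, A., Onn, S., Rothblum, U. G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
16. Shapiro, A.: Consistency of sample estimates of risk averse stochastic programs. J. Appl. Probab. 50, 533–541 (2013)
17. Shapiro, A.: Distributionally robust stochastic programming. SIAM J. Optim. 27, 2258–2275 (2017)
18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Am. Stat. Assoc. 62, 626–633 (1967)
19. Sun, H., Shapiro, A., Chen, X.: Distributionally robust stochastic variational inequalities. Math. Program. 200, 279–317 (2023)
20. Tseng, P.: Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. SIAM J. Control Optim. 29, 119–138 (1991)
21. Vitale, R. A.: The Wills functional and Gaussian processes. Ann. Probab. 24, 2172–2178 (1996)

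## 6 Appendix

**Proof of Lemma 1.** The set $A_x\mathfrak A$ is a product over the players, and Gaussian width is additive over products. By scaling, it suffices to treat $r=1$ and $G=1$.

Put $\varphi(q)=\int_{1-q}^1H_Z^{-1}(t)\,dt$. Then $\varphi(q)=\varphi(1-q)$. The ratio $\varphi(q)/q$ is positive and continuous on $(0,1/2]$, and asymptotic to $\sqrt{2\log(1/q)}$ as $q\to0$. Hence $\varphi(q)\ge c_1q\sqrt{\log(e/q)}$ on $(0,1/2]$, with $c_1>0$ absolute. By Fubini's theorem, every density $\zeta\in L_2$ satisfies

$$\int_0^\infty\varphi\big(\mathbb P(\zeta>s)\big)\,ds=\int_0^1H_\zeta^{-1}(t)H_Z^{-1}(t)\,dt.\tag{A1}$$

For fixed $g$, let $Y=\langle g,\nabla f_1(x,\xi)\rangle$ and $V=\mathbb E\exp(Y^2/4)\ge1$. For an event $B$ of probability $q\in(0,1/2]$, Jensen's inequality gives

$$\mathbb E[\,|Y|\mid B]\le2\sqrt{\log(V/q)},\qquad\mathbb E|Y|\le2\sqrt{\log V}.$$

Since $\log(V/q)\le V\log(e/q)$, it follows that

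$$\big|\mathbb E[\mathbf 1_B(Y-\mathbb EY)]\big|\le(4/c_1)\sqrt V\,\varphi(\mathbb P(B)).$$

Both sides are unchanged when $B$ is replaced by its complement, so the inequality holds for all events. Integrate it over the events $\{\zeta>s\}$ and use (A1). For every $\zeta\in\mathfrak A$ this gives

$$\langle g,A_x\zeta\rangle=\mathbb E[\zeta Y]\le\mathbb EY+(4/c_1)\sqrt V\,\Gamma .$$

For standard Gaussian $g$ we have $\mathbb E_g\mathbb EY=0$ and $\mathbb E_gV\le\sqrt2$. The width bound follows with $C_0=5/c_1$. The diameter bound holds because a two-point set $\{y,y'\}$ has width $\|y-y'\|/\sqrt{2\pi}$. □

**Proof of Lemma 5.** (a) Condition on the algorithm's internal randomness. Let $E$ be the span of the vectors submitted to $Q$ and the vectors returned by $Q^\top$ so far. The history determines $E$ and the restriction of $Q$ to $E$.

We claim that, given the history, the restriction of $Q$ to $E^\perp$ is a uniformly distributed isometry onto $(QE)^\perp$. This holds initially. A new product reveals only the image or preimage, under this isometry, of one vector determined by the history. If that vector is zero, nothing changes. Otherwise, conditional on the revealed pair, the isometry is again uniform between the orthogonal complements of the two vectors. The claim follows by induction.

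At the end $\dim E<p$. Composing $Q$ on the right with a hyperplane reflection that fixes $E$ preserves its conditional law and changes the sign of its determinant. So $\det Q$ is a uniform sign given the history.

(b) Let $Q'=Q$ if $\det Q=1$, and $Q'=JQ$ otherwise. Then $Q'$ is Haar distributed on $SO(p)$. It has eigenvalue $1$ because $p$ is odd. Choose $\theta$ uniformly from the unit sphere of $\ker(I-Q')$; it satisfies the stated identities.

The law of $Q'$ is invariant under conjugation, so $\theta$ is uniform on the unit sphere of $\mathbb R^p$. For $p\ge3$, the density of $\theta_p$ is at most $\sqrt{p/(2\pi)}$. Hence $\Pr(|\theta_p|<1/(10\sqrt p))\le0.2/\sqrt{2\pi}<0.1$. □
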